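\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cKL}{\mathcal{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Wad}{\mathcal{W}_{\mathrm{ad}}}
\newcommand{\Sdw}{\mathcal{S}_{\mathrm{dw}}(\tau_1,\tau_2)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}

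\title{Converse Lyapunov Results with Minimal Graphs for Switched Systems with Bounded Switching Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous-time switched nonlinear systems with $M\geq2$ locally Lipschitz, forward complete subsystems, under signals whose switching intervals have lengths in $[\tau_1,\tau_2]$, with $0<\tau_1\leq\tau_2<\infty$. Their global uniform asymptotic stability is known to be equivalent to the existence of $2M$ continuous Lyapunov functions linked by inequalities along the flows. Letting each inequality follow a bounded number of consecutive modes, we prove that $\lceil\log_2M\rceil$ smooth functions are enough, and that a single one is enough if $\tau_2\geq4\tau_1$. With one mode per inequality, as in the known result, $\log_2M+\frac12\log_2\log_2M+O(1)$ smooth functions are enough. Among the criteria described by a graph of such inequalities with bounded time horizon, these numbers are optimal, and so is the ratio $4$ when $M\geq3$. More generally, we determine which graphs characterize stability, and we compute their least size for every bound on the number of consecutive modes. For linear subsystems, the same numbers of norms characterize exponential stability with a prescribed rate.
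\end{abstract}

\section{Introduction}
Switched systems are hybrid models in which an external signal selects, at each time, one out of finitely many differential equations. For vector fields $f_1,\dots,f_M:\R^n\to\R^n$, they take the form
\begin{equation}\label{eq:system}
\dot x(t)=f_{\sigma(t)}(x(t)),\qquad t\in\R_+,
\end{equation}
where $\sigma:\R_+\to\{1,\dots,M\}$ is the \emph{switching signal}; see~\cite{Lib03} for an introduction.

Under arbitrary switching, uniform asymptotic stability is characterized by one common Lyapunov function~\cite{Mancilla00}. Under time constraints, converse theorems usually involve at least one function for each mode. This is the case for signals with a minimum dwell time~\cite{Wirth05,ChiGugPro21}, and for the stability notion under average dwell time studied in~\cite{DelTan25}. The converse theorems for general hybrid systems~\cite{CaiTeeGoe08} give a smooth function, which in this setting depends on the mode and on a clock as well as on $x$.

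If the switching intervals are also bounded from above, so that their lengths lie in $[\tau_1,\tau_2]$, then~\eqref{eq:system} can be stable although every subsystem is unstable. For linear subsystems, Protasov and Kamalov~\cite{ProKam23} characterized stability on this class by $M$ norms. For nonlinear subsystems, Della Rossa~\cite[Theorem~1]{DelRos24} characterized it by $2M$ continuous functions. His conditions are inequalities of the form
\begin{equation}\label{eq:intro}
V_b(\Phi_w(x))\leq e^{-|w|}V_a(x),
\end{equation}
where $\Phi_w$ is the flow along a finite stretch $w$ of a signal and $|w|$ is its duration. They can be drawn as the edges of a graph with one node per function. Which other graphs give sufficient or necessary conditions is left open in~\cite[Remark~2]{DelRos24}.

Graphs of Lyapunov inequalities are well understood in discrete time. Path-complete graphs give sufficient conditions under arbitrary switching~\cite{Ahmadi14}, and no other graphs do~\cite{JunAhm17}. Under automaton constraints, any graph presenting the admissible sequences gives a converse theorem; see~\cite{PhiEssDul16} for linear and~\cite[Theorem~4]{DelJun} for nonlinear systems. Continuous-time graph criteria under dwell-time constraints appear in~\cite{ChiGugPro21,DelPas22}. To our knowledge, the least number of functions in a characterization of the form~\eqref{eq:intro} has not been determined, and no bound sublinear in $M$ was available for the present class of signals.

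In this paper we determine this number, for $M\geq2$ and $0<\tau_1\leq\tau_2<\infty$. Consider criteria of the form~\eqref{eq:intro} in which the stretches $w$ have bounded duration and at most $d$ constant pieces. The least number of functions in such a criterion that is necessary and sufficient for global uniform asymptotic stability is
\begin{equation}\label{eq:nu}
\nu_d:=\begin{cases}
1&\text{if }\tau_2\geq4\tau_1\text{ and }d\geq3,\\
\min\{k\geq1\;\vert\;B(k,d)\geq M\}&\text{otherwise,}
\end{cases}
\end{equation}
where $B(k,d)$ is the sum of the $d$ largest among $\binom k0,\dots,\binom kk$, with $B(k,d)=2^k$ for $d>k$. The optimal criteria are explicit, they do not depend on the system, and their functions can be taken of class $\cC^\infty$ on $\R^n$. Thus the $2M$ continuous functions of~\cite{DelRos24} can be replaced by $\lceil\log_2M\rceil$ smooth ones, and by a single one when $\tau_2\geq4\tau_1$. The number is logarithmic even for $d=1$, the format used in~\cite{DelRos24,ProKam23}.

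To prove this, we characterize the sufficient graphs and the necessary graphs of this form, which answers the question of~\cite[Remark~2]{DelRos24} for them. We also construct one stable planar system for which no sufficient graph with fewer nodes can be satisfied. The lower bound therefore persists when the graph is chosen with knowledge of the system.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} contains the results for nonlinear systems. Section~\ref{sec:linear} treats linear systems and gives an example, and Section~\ref{sec:conclusion} concludes. The analytic constructions are collected in the Appendix.

\smallskip\noindent
\emph{Notation:} We write $\R_+=[0,\infty)$. The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. Smooth means of class $\cC^\infty$.

\noindent
\emph{Comparison Functions:} The class $\cK_\infty$ consists of the increasing homeomorphisms of $\R_+$. The class $\cKL$ consists of the continuous $\beta:\R_+^2\to\R_+$ that vanish for $r=0$, are strictly increasing in the first variable $r$, and decrease to zero in the second.

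\section{Preliminaries}\label{sec:prelim}
Throughout the paper, $M\geq2$ and $0<\tau_1\leq\tau_2<\infty$ are fixed, and $\cI:=\{1,\dots,M\}$. By a \emph{system} we mean~\eqref{eq:system}, in any dimension $n$, for a family $\cF=\{f_i\}_{i\in\cI}$ with the following property.

\begin{assumption}\label{ass}
Each $f_i:\R^n\to\R^n$ is locally Lipschitz, vanishes at the origin and is forward complete. Its flow is denoted by $\Phi_i(t,x)$.
\end{assumption}

The class $\Sdw$ consists of the right-continuous, piecewise constant signals $\sigma:\R_+\to\cI$ whose discontinuities form an infinite sequence $t_1<t_2<\cdots$ such that, with $t_0:=0$,
\[
\tau_1\leq t_l-t_{l-1}\leq\tau_2,\qquad\forall\,l\geq1.
\]
The solution of~\eqref{eq:system} from $x$ under $\sigma$ is denoted by $\Phi_\sigma(t,x)$.

\begin{defn}
A system is \emph{globally uniformly asymptotically stable} (GUAS) if, for some $\beta\in\cKL$,
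\[
|\Phi_\sigma(t,x)|\leq\beta(|x|,t),\qquad\forall\,\sigma\in\Sdw,\ \forall\,x\in\R^n,\ \forall\,t\in\R_+.
\]
It is \emph{uniformly exponentially stable with rate $\rho>0$} ($\rho$-UES) if one can take $\beta(r,t)=Ce^{-\rho t}r$ with $C\geq1$.
\end{defn}

For comparison, we recall~\cite[Theorem~1]{DelRos24}, where the $f_i$ are also assumed backward complete. It states that GUAS is equivalent to the existence of continuous functions $V_i^-,V_i^+$, $i\in\cI$, bounded above and below by $\cK_\infty$ functions of $|x|$, such that for all $x\in\R^n$
\begin{equation}\label{eq:old}
\begin{aligned}
V_i^+(\Phi_i(t,x))&\leq e^{-t}V_i^-(x),&&\forall\,i\in\cI,\ \forall\,t\in[0,\tau_2-\tau_1],\\
V_j^-(\Phi_i(\tau_1,x))&\leq e^{-\tau_1}V_i^+(x),&&\forall\,i\neq j\in\cI.
\end{aligned}
\end{equation}

\section{Main Results}\label{sec:main}
We first describe the criteria under study. We then prove the converse theorems, and finally show that they use the least possible number of functions.

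\subsection{Switching Words and Lyapunov Graphs}
A \emph{word} is a right-continuous function $w:[0,|w|)\to\cI$ with finitely many discontinuities. The number $|w|\in\R_+$ is its \emph{length}, and the empty word is allowed. We write
\[
w=i_1^{s_1}\cdots i_m^{s_m},\qquad s_l>0,\quad i_l\neq i_{l+1},
\]
where the \emph{piece} $i^s$ stands for mode $i$ held for a time $s$, and we set $\Phi_w:=\Phi_{i_m}(s_m,\cdot)\circ\dots\circ\Phi_{i_1}(s_1,\cdot)$. In a concatenation $uv$, adjacent pieces with the same mode merge into one. A \emph{factor} of a word or signal is its restriction to a bounded interval $[t,t')$, shifted to start at $0$.

A word is \emph{admissible} if it is a factor of a signal in $\Sdw$. Equivalently, all its pieces have length at most $\tau_2$, and all except possibly the first and the last have length at least $\tau_1$. We denote by $\Wad$ the set of admissible words, and by $\cW(d,T)$ the set of words with at most $d$ pieces and length at most $T$.

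Extend each word to $\R_+$ by the symbol $0$, and let $\dist(u,v)$ be the measure of the set on which $u$ and $v$ differ. This is a separable metric, for which length and concatenation are continuous. If a set $X$ of words is closed under taking factors, so is its closure $\overline X$. We use four elementary facts.

\begin{enumerate}[label=(W\arabic*)]
\item\label{W1} The set $\cW(d,T)$ is compact and $\Wad$ is closed. Indeed, for $\cW(d,T)$ and for the admissible words of length at most $T$, there are finitely many sequences of modes. For each sequence the durations range over a compact set, once pieces of zero length are allowed and then discarded.
\item\label{W2} Every admissible word has a \emph{periodic completion}: it is a factor of a nonempty word whose periodic repetition belongs to $\Sdw$. To obtain one, lengthen the first and last pieces to $\tau_2$ and, if they have the same mode, append a piece of another mode and of length $\tau_2$.
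\item\label{W3} Given a system and $d,T$, there is $\kappa\in\cK_\infty$ with $|\Phi_w(x)|\leq\kappa(|x|)$ for all $w\in\cW(d,T)$. One can take the $d$-th iterate of $r\mapsto r+\max\{|\Phi_i(t,x)|\;\vert\;i\in\cI,\,0\leq t\leq T,\,|x|\leq r\}$.
\item\label{W4} Suppose that $|u|,|v|\leq T$, and that the solutions from $x$ along $u$ and from $y$ along $v$ stay in a given ball. Gronwall's inequality, with $f_0:=0$, gives $|\Phi_u(x)-\Phi_v(y)|\leq C(|x-y|+\dist(u,v))$, where $C$ depends only on the system, the ball and $T$.
\end{enumerate}

Given a system, we call a set $X$ of words \emph{stable} if there is $\beta\in\cKL$ with $|\Phi_w(x)|\leq\beta(|x|,|w|)$ for all $w\in X$ and $x\in\R^n$. We call it \emph{$\rho$-stable} if one can take $\beta(r,t)=Ce^{-\rho t}r$ with $C\geq1$. Item~(c) below restates~\cite[Lemma~1]{DelRos24}.

\begin{lemma}\label{lem:stable}
For every system, the following hold.
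\begin{enumerate}[label=(\alph*)]
\item If $X$ is stable and $q\geq1$, then the set of concatenations of at most $q$ words of $X$ is stable.
\item If $X$ is stable and closed under taking factors, then $\overline X$ is stable.
\item The system is GUAS if and only if $\Wad$ is stable.
\end{enumerate}
The same statements hold with ``$\rho$-stable'' and ``$\rho$-UES''.
\end{lemma}
\begin{proof}
(a) Let $\kappa$ be the $q$-th iterate of $r\mapsto r+\beta(r,0)$. In a concatenation $w$ of at most $q$ words, one has length at least $|w|/q$. Hence $|\Phi_w(x)|\leq\kappa\big(\beta(\kappa(|x|),|w|/q)\big)$, which is a $\cKL$ bound. In the exponential case, $|\Phi_w(x)|\leq C^qe^{-\rho|w|}|x|$.

(b) The solutions from $x$ along words of $X$ stay in the ball of radius $\beta(|x|,0)$. By~\ref{W4}, the estimate passes to the limit with the same $\beta$.

(c) GUAS means that the set of initial factors of signals in $\Sdw$ is stable. These words are admissible. Conversely, every admissible word is a concatenation of at most two of them, namely its first piece and the rest, so (a) applies.
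\end{proof}

\begin{defn}\label{def:graph}
A \emph{Lyapunov graph of depth at most $d$} is a pair $\cG=(N,E)$, where $N$ is a finite nonempty set of nodes and $E\subseteq N\times\cW(d,T)\times N$, for some $T>0$, is a possibly infinite set of labeled edges. It is \emph{feasible} for a system if there are $\alpha_1,\alpha_2\in\cK_\infty$ and continuous functions $V_a:\R^n\to\R$, $a\in N$, such that
\begin{subequations}\label{eq:graph}
\begin{align}
\alpha_1(|x|)\leq V_a(x)\leq\alpha_2(|x|),\qquad&\forall\,a\in N,\ \forall\,x\in\R^n,\label{eq:sandwich}\\
V_b(\Phi_w(x))\leq e^{-|w|}V_a(x),\qquad&\forall\,(a,w,b)\in E,\ \forall\,x\in\R^n.\label{eq:edge}
\end{align}
\end{subequations}
The graph is \emph{sufficient} if every system for which it is feasible is GUAS, \emph{necessary} if it is feasible for every GUAS system, and \emph{exact} if it is both.
\end{defn}

A \emph{path} is a finite, possibly empty, sequence of consecutive edges, and its \emph{label} is the concatenation of their words. A \emph{cycle based at $a$} is any path from $a$ to $a$. We denote by $\cL(\cG)$ the set of factors of labels of paths. Note that a path may pass through a node in the middle of a switching interval. This happens for~\eqref{eq:old}, which is a Lyapunov graph of depth one with $2M$ nodes.

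\subsection{Converse Lyapunov Results}
Sufficiency and necessity are governed by two properties that do not involve the vector fields:
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} every admissible word belongs to $\overline{\cL(\cG)}$;
\item\label{G2} the label of every cycle is admissible.
\end{enumerate}
Property~\ref{G1} is a continuous-time form of path-completeness, and item~(a) below is the counterpart of~\cite[Theorem~3]{JunAhm17}. We denote by $\cF^\star$ the smooth planar GUAS system constructed in Lemma~\ref{lem:universal} in the Appendix. It depends only on $M$, $\tau_1$ and $\tau_2$.

\begin{thm}\label{thm:graphs}
Let $\cG$ be a Lyapunov graph.
\begin{enumerate}[label=(\alph*)]
\item $\cG$ is sufficient if and only if it satisfies~\ref{G1}.
\item $\cG$ is necessary if and only if it satisfies~\ref{G2}, and if and only if it is feasible for $\cF^\star$. In this case, every GUAS system admits smooth functions satisfying~\eqref{eq:graph}.
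\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:converse} in the Appendix, $\cG$ is feasible for a system if and only if $\cL(\cG)$ is stable.

(a) If~\ref{G1} holds and $\cG$ is feasible, then the system is GUAS by Lemma~\ref{lem:stable}(b),(c). If~\ref{G1} fails, let $u$ be a periodic completion of an admissible word outside $\overline{\cL(\cG)}$. Then $u\notin\overline{\cL(\cG)}$. Lemma~\ref{lem:separation}(a) gives a linear system for which $\cL(\cG)$ is stable and $\Phi_u$ has spectral radius greater than one. The graph is feasible for this system, but the periodic repetition of $u$ has an unbounded solution.

(b) Assume~\ref{G2}, and let $k=|N|$. A path contains at most $k-1$ edges joining different strongly connected components. Each of the remaining subpaths stays in one component, so it can be closed into a cycle and its label is admissible. The label of a joining edge splits into at most $d\lceil T/\tau_2\rceil$ constant words of length at most $\tau_2$. Thus every word of $\cL(\cG)$ is a concatenation of at most $k+(k-1)d\lceil T/\tau_2\rceil$ admissible words. For a GUAS system, $\cL(\cG)$ is then stable by Lemma~\ref{lem:stable}, and Lemma~\ref{lem:converse} gives smooth functions satisfying~\eqref{eq:graph}. In particular, $\cG$ is necessary.

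A necessary graph is feasible for $\cF^\star$, since this system is GUAS. Finally, suppose that $\cG$ is feasible for $\cF^\star$, and let $w$ be the nonempty label of a cycle based at $a$. The iterates of $\Phi_w$ satisfy $V_a(\Phi_w^m(x))\leq e^{-m|w|}V_a(x)$, so $\Phi_w^m(x)\to0$ for every $x$. By Lemma~\ref{lem:universal}, $w$ is admissible.
\end{proof}

The graph of~\eqref{eq:old} satisfies~\ref{G1} and~\ref{G2}. For $\tau_1>0$ we thus recover~\cite[Theorem~1]{DelRos24}, now with smooth functions and without backward completeness. The next result shows that much smaller graphs have the same two properties.

\begin{thm}\label{thm:few}
Consider a system satisfying Assumption~\ref{ass}.
\begin{enumerate}[label=(\alph*)]
\item Let $k,d\geq1$ satisfy $B(k,d)\geq M$, and choose distinct sets $S_1,\dots,S_M\subseteq\{1,\dots,k\}$ with at most $d$ different cardinalities. The system is GUAS if and only if there are smooth functions $V_1,\dots,V_k$ satisfying~\eqref{eq:sandwich} and
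\begin{equation}\label{eq:few}
V_b(\Phi_w(x))\leq e^{-|w|}V_a(x),\qquad\forall\,a\notin S_{i_1},\ \forall\,b\in S_{i_m},\ \forall\,x\in\R^n,
\end{equation}
for every word $w=i_1^{s_1}\cdots i_m^{s_m}$, $1\leq m\leq d$, with $S_{i_1}\subsetneq\dots\subsetneq S_{i_m}$ and $s_1,\dots,s_m\in[\tau_1,\tau_2]$. In particular, one can take $k=\lceil\log_2M\rceil$ and $d=k+1$.
\item Suppose that $\tau_2\geq4\tau_1$. The system is GUAS if and only if there is one smooth function $V$ satisfying~\eqref{eq:sandwich} and
\begin{equation}\label{eq:one}
V(\Phi_w(x))\leq e^{-|w|}V(x),\qquad\forall\,x\in\R^n,
\end{equation}
for every word $w$ with two or three pieces, each of length in $[\tau_1,\tau_2/2]$.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem~\ref{thm:graphs}, it is enough to verify~\ref{G1} and~\ref{G2} for the two graphs.

(a) Suppose that an edge arriving at $a$ ends with mode $i$, and an edge leaving $a$ starts with mode $j$. Then $a\in S_i\setminus S_j$, so $i\neq j$. Hence no pieces merge along a path, and~\ref{G2} holds.

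By~\ref{W2}, any admissible word is a factor of a periodic signal on $\R$ whose switching intervals have lengths in $[\tau_1,\tau_2]$. Cut this signal at every switch from $i$ to $j$ for which $S_i\not\subseteq S_j$, and assign to the cut a node $a\in S_i\setminus S_j$. At every other switch the set increases strictly, so the cuts divide the signal into words of at most $d$ pieces. Each of these words, with the nodes assigned to its two ends, is an edge. This proves~\ref{G1}.

(b) Every edge label has at least two pieces. A piece of the label of a path is therefore either a piece of one edge, or the union of the last piece of an edge and the first piece of the next. Its length lies in $[\tau_1,\tau_2]$, which proves~\ref{G2}.

Any admissible word is a factor of a word $u$ that has at least two pieces, all of length in $[\tau_1,\tau_2]$, the first and last being of length $\tau_1$. Cut $u$ at the midpoint of every piece longer than $\tau_2/2$. Since $\tau_2\geq4\tau_1$, both halves have length in $[\tau_1,\tau_2/2]$. Each resulting word has at least two pieces, all of length in $[\tau_1,\tau_2/2]$. Its pieces can be grouped into consecutive blocks of two or three, and these blocks are edge labels. Thus $u$ is the label of a path, and~\ref{G1} holds.
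\end{proof}

\begin{rem}[One Mode per Inequality]
For $d=1$, we need $\binom{k}{\lfloor k/2\rfloor}\geq M$, and~\eqref{eq:few} reads
\[
V_b(\Phi_i(t,x))\leq e^{-t}V_a(x),\qquad\forall\,i\in\cI,\ \forall\,a\notin S_i,\ \forall\,b\in S_i,\ \forall\,t\in[\tau_1,\tau_2].
\]
By Stirling's formula, the least such $k$ is $\log_2M+\frac12\log_2\log_2M+O(1)$. The saving is possible because a node does not have to identify the active mode. It only has to witness that two consecutive modes differ. Encoding the relation $i\neq j$ by an antichain of sets is the device used by de Caen, Gregory and Pullman~\cite{CaeGrePul81} to compute the Boolean rank of the complement of the identity matrix.
\end{rem}

\begin{rem}[Limiting Cases]
Without an upper bound, one can split the switching intervals into parts of length between $\tau_1$ and $2\tau_1$ and concatenate these freely. This idea leads to a single contractive set in the discrete-time work~\cite{DehOng12}. With a finite $\tau_2$, free concatenation would produce intervals that are too long, and Theorem~\ref{thm:few}(b) prevents this by placing a switch inside every label. In the case $\tau_1=0<\tau_2$, which we have excluded, every word is a limit of admissible ones. GUAS is then the same as stability under arbitrary switching, and the common Lyapunov function of~\cite{Mancilla00} is available.
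\end{rem}

\subsection{Minimal Number of Lyapunov Functions}
We now show that Theorem~\ref{thm:few} is optimal at every depth. We use Erd\H{o}s's extension of Sperner's theorem~\cite{Erdos45}: a family of subsets of a $k$-element set that contains no chain of $d+1$ distinct sets has at most $B(k,d)$ members.

\begin{thm}\label{thm:optimal}
For every $d\geq1$, the least number of nodes of an exact Lyapunov graph of depth at most $d$ is the number $\nu_d$ in~\eqref{eq:nu}. Moreover, no sufficient graph of depth at most $d$ with fewer than $\nu_d$ nodes is feasible for the planar GUAS system $\cF^\star$. In particular, the least number of nodes over all depths is
\[
1\quad\text{if }\tau_2\geq4\tau_1,\qquad\qquad\lceil\log_2M\rceil\quad\text{if }\tau_2<4\tau_1.
\]
\end{thm}
\begin{proof}
Theorem~\ref{thm:few} gives exact graphs of depth at most $d$ with $\nu_d$ nodes. By Theorem~\ref{thm:graphs}, an exact graph satisfies~\ref{G1} and~\ref{G2}, and so does a sufficient graph that is feasible for $\cF^\star$. Let $\cG$ be a graph of depth at most $d$ with these two properties. We may assume that it is reduced in the sense of Lemma~\ref{lem:reduction}, since reduction adds no nodes. Let $k=|N|$. It remains to prove that $M\leq B(k,d)$ whenever $d\leq2$ or $\tau_2<4\tau_1$.

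\emph{Step 1: reading admissible words on cycles.} By~\ref{G1}, an admissible word $u$ is a limit of factors of path labels. After discarding superfluous edges at both ends, these labels have bounded length. By Lemma~\ref{lem:reduction}, the paths have a bounded number of edges. By~\ref{W1}, along a subsequence they visit the same sequence of nodes, their edge labels converge, and the endpoints of the factors converge. Hence $u$ is a factor of the label of a path with edges in the closure $\overline E\subseteq N\times\cW(d,T)\times N$. We replace $E$ by $\overline E$. Property~\ref{G2} is preserved because $\Wad$ is closed, and now $\Wad\subseteq\cL(\cG)$.

Apply this inclusion to a long repetition of a periodic completion of $u$. The corresponding path has at most $k-1$ edges joining different strongly connected components, each of length at most $T$. If the repetition is long enough, some copy of $u$ avoids them all, and is read inside one component. Therefore \emph{every admissible word is a factor of the label of a cycle}.

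\emph{Step 2: the pieces seen at a node.} Let $\In(a)$ be the set of last pieces, and $\Out(a)$ the set of first pieces, of the nonempty labels of cycles based at $a$. Each such label has at least two pieces, since all its repetitions are admissible. The concatenation of two such labels is admissible as well. Hence, for $i^s\in\In(a)$ and $j^t\in\Out(a)$,
\begin{equation}\label{eq:splice}
i=j\ \Rightarrow\ s+t\leq\tau_2,\qquad\qquad i\neq j\ \Rightarrow\ s\geq\tau_1\text{ and }t\geq\tau_1.
\end{equation}

A \emph{test word} is a word $u=i_0^{s_0}\cdots i_d^{s_d}$ with $d+1$ pieces, all of length in $[\tau_1,\tau_2]$. We claim that for every test word there is a node $a$ satisfying one of the following:
\begin{enumerate}[label=(\Roman*)]
\item\label{cutI} $i_l^{s_l}\in\In(a)$ and $i_{l+1}^{s_{l+1}}\in\Out(a)$, for some $0\leq l<d$;
\item\label{cutII} $i_l^{s}\in\In(a)$ and $i_l^{s_l-s}\in\Out(a)$, for some $0<l<d$ and $0<s<s_l$.
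\end{enumerate}
To see this, add a further piece of length $\tau_1$ at each end of $u$, read the resulting admissible word on a cycle, and repeat the cycle periodically. The pieces of $u$ are then full switching intervals of the periodic signal. The cycle passes through a node $a$ at some time between the first and the last switch of $u$, both included, since otherwise one edge would have at least $d+1$ pieces. Start the cycle at this passage. Its last and first pieces give~\ref{cutI} if the passage occurs at a switch, and~\ref{cutII} otherwise.

\emph{Step 3: nodes that see a short piece.} Call $a$ \emph{irregular} if $\In(a)\cup\Out(a)$ contains a piece shorter than $\tau_1$, and \emph{regular} otherwise. For a regular node,~\ref{cutII} requires $s_l\geq2\tau_1$.

To each irregular node we attach a set $C_a\subseteq\cI$. If $\In(a)$ contains a piece $i^s$ with $s<\tau_1$, then all pieces of $\Out(a)$ have mode $i$ by~\eqref{eq:splice}, and we set $C_a:=\cI\setminus\{i\}$. Otherwise $\Out(a)$ contains such a piece $i^s$, all pieces of $\In(a)$ have mode $i$, and we set $C_a:=\{i\}$. If the node given by Step~2 for a test word is irregular, then
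\begin{equation}\label{eq:descent}
i_l\in C_a\quad\text{and}\quad i_{l+1}\notin C_a,\qquad\text{for some }0\leq l<d.
\end{equation}
Indeed, in the first case~\ref{cutI} and~\ref{cutII} both show that $i$ occurs among $i_1,\dots,i_d$, and we use the switch into that occurrence. In the second case $i$ occurs among $i_0,\dots,i_{d-1}$, and we use the switch out of it.

\emph{Step 4: the cases $d=1$ and $\tau_2<4\tau_1$.} If $d=1$, let $\ell:=\tau_2$. If $d\geq2$ and $\tau_2<4\tau_1$, choose $\ell\in[\tau_1,\tau_2]$ with $\tau_2/2<\ell<2\tau_1$. For a regular node set $C_a:=\{i\;\vert\;i^\ell\in\In(a)\}$.

Consider a test word whose pieces all have length $\ell$, and suppose that its node $a$ is regular. Then~\ref{cutII} is impossible, so~\ref{cutI} holds and $i_l\in C_a$. Since $i_{l+1}^\ell\in\Out(a)$ and $2\ell>\tau_2$, property~\eqref{eq:splice} gives $i_{l+1}\notin C_a$. Thus~\eqref{eq:descent} holds for regular nodes too.

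Set $S_i:=\{a\in N\;\vert\;i\in C_a\}$. We have shown that $S_{i_0}\subseteq\dots\subseteq S_{i_d}$ is impossible when consecutive indices differ. Alternating two indices shows that the sets $S_i$ are distinct. They also contain no chain of $d+1$ members, so $M\leq B(k,d)$.

\emph{Step 5: the case $d=2$.} Define sets $X_i,Z_i\subseteq N$ as follows. An irregular node $a$ belongs to both if $i\in C_a$, and to neither otherwise. For a regular node,
\[
a\in X_i\iff i^{\tau_2}\in\In(a),\qquad\qquad a\in Z_i\iff i^{\tau_2}\notin\Out(a).
\]
By~\eqref{eq:splice}, $X_i\subseteq Z_i$. We claim that
\begin{equation}\label{eq:two}
X_i\not\subseteq X_j\quad\text{or}\quad Z_j\not\subseteq Z_h,\qquad\text{whenever }i\neq j\text{ and }h\neq j.
\end{equation}
Let $a$ be the node given by the test word $i^{\tau_2}j^{\tau_1}h^{\tau_2}$. If $a$ is irregular,~\eqref{eq:two} follows from~\eqref{eq:descent}. If it is regular,~\ref{cutI} holds at one of the two switches. At the first, $i^{\tau_2}\in\In(a)$ and $j^{\tau_1}\in\Out(a)$, so $a\in X_i\setminus X_j$ by~\eqref{eq:splice}. At the second, $j^{\tau_1}\in\In(a)$ and $h^{\tau_2}\in\Out(a)$, so $a\in Z_j\setminus Z_h$. This proves the claim.

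Let $J$ be the set of modes $j$ such that $X_i\not\subseteq X_j$ for all $i\neq j$. By~\eqref{eq:two}, each $j\notin J$ satisfies $Z_j\not\subseteq Z_h$ for all $h\neq j$. Thus $(X_j)_{j\in J}$ and $(Z_j)_{j\notin J}$ are antichains of distinct sets. They have no common member, because $Z_i=X_j$ with $i\notin J$ and $j\in J$ would give $X_i\subseteq X_j$. Their union has $M$ members and no chain of three, so $M\leq B(k,2)$.
\end{proof}

Table~\ref{tab} compares these numbers with the earlier characterizations.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
Number of modes $M$&2&3&10&100&1000\\\hline
\cite[Theorem~1]{DelRos24}&4&6&20&200&2000\\
\cite{ProKam23} (linear systems)&2&3&10&100&1000\\\hline
Minimum at depth one&2&3&5&9&13\\
Minimum over all depths, $\tau_2<4\tau_1$&1&2&4&7&10\\
Minimum over all depths, $\tau_2\geq4\tau_1$&1&1&1&1&1
\end{tabular}
\caption{Number of functions in necessary and sufficient graph criteria on $\Sdw$.}\label{tab}
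\end{table}

\section{Linear Case}\label{sec:linear}
Suppose now that $f_i(x)=A_ix$ with $A_i\in\R^{n\times n}$, so that $\Phi_w=e^{s_mA_{i_m}}\cdots e^{s_1A_{i_1}}$. For a Lyapunov graph $\cG$ and $\rho>0$, we look for norms $|\cdot|_a$ on $\R^n$, $a\in N$, such that
\begin{equation}\label{eq:norms}
|\Phi_wx|_b\leq e^{-\rho|w|}|x|_a,\qquad\forall\,(a,w,b)\in E,\ \forall\,x\in\R^n.
\end{equation}
The small graphs lose nothing in the decay rate, and linearity does not allow smaller ones.

\begin{cor}\label{cor:linear}
Let $\cG$ be a Lyapunov graph of depth at most $d$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\cG$ is exact, for instance one of the graphs of Theorem~\ref{thm:few}, and let $\rho>0$. A linear system is $\rho$-UES if and only if there are norms satisfying~\eqref{eq:norms}.
\item Suppose that, for linear systems of every dimension, solvability of~\eqref{eq:norms} for some $\rho>0$ is equivalent to being $\rho$-UES for some $\rho>0$. Then $\cG$ is exact, and has at least $\nu_d$ nodes.
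\end{enumerate}
\end{cor}
\begin{proof}
Norms satisfying~\eqref{eq:norms} exist if and only if $\cL(\cG)$ is $\rho$-stable. Indeed, given the norms, their equivalence yields $\|\Phi_v\|\leq Ce^{-\rho|v|}$ for labels of paths. Any word of $\cL(\cG)$ is such a label preceded and followed by words of length at most $T$, which only changes $C$. Conversely, if $\cL(\cG)$ is $\rho$-stable, set
\[
|x|_a:=\sup\{e^{\rho|v|}|\Phi_vx|\;\vert\;v\text{ is the label of a path starting at }a\}.
\]
This is a finite supremum of seminorms and is at least $|x|$, so it is a norm. Prefixing an edge to a path gives~\eqref{eq:norms}.

(a) If $\cL(\cG)$ is $\rho$-stable, then~\ref{G1} and Lemma~\ref{lem:stable}(b),(c) show that the system is $\rho$-UES. The converse follows from~\ref{G2}, the decomposition in the proof of Theorem~\ref{thm:graphs}(b), and Lemma~\ref{lem:stable}(a),(c).

(b) If~\ref{G1} fails, the linear system in the proof of Theorem~\ref{thm:graphs}(a) is not GUAS, while $\cL(\cG)$ is $\rho$-stable for some $\rho>0$. If~\ref{G2} fails, apply Lemma~\ref{lem:separation}(a) to $\Wad$ and a non-admissible cycle label $u$. The resulting system is exponentially stable and $\Phi_u$ has spectral radius greater than one, which excludes~\eqref{eq:norms}. Both cases contradict the hypothesis, so Theorems~\ref{thm:graphs} and~\ref{thm:optimal} apply.
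\end{proof}

\begin{rem}[Quadratic Functions]
With $|x|_a=\sqrt{x^\top P_ax}$, condition~\eqref{eq:norms} becomes the family of linear matrix inequalities $\Phi_w^\top P_b\Phi_w\preceq e^{-2\rho|w|}P_a$. For the optimal graphs, this is a sufficient test with $\nu_d$ unknowns $P_a\succ0$. Our converse results concern arbitrary norms, and we do not claim that this test is less conservative than the quadratic tests of~\cite{DelRos24}.
\end{rem}

\subsection{An Example}
\begin{example}[Unstable Subsystems]
Let $n=M$, $\tau_1=1$, $\tau_2=4$ and $c>4$, and consider
\[
A_i=(1+c)e_ie_i^\top-cI,\qquad i\in\cI,
\]
where $e_1,\dots,e_M$ is the canonical basis. Every $A_i$ has the eigenvalue $1$, so no norm decreases along all the solutions of any subsystem. If a word $w$ spends a total time $t_i$ in mode $i$, then $\Phi_w$ is diagonal with entries $e^{(1+c)t_i-c|w|}$. For the words of Theorem~\ref{thm:few}(b) we have $t_i\leq4$ and $|w|-t_i\geq1$, hence $t_i\leq\frac45|w|$. Therefore
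\[
|\Phi_wx|\leq e^{-\rho|w|}|x|,\qquad\rho=\frac{c-4}{5}.
\]
By Corollary~\ref{cor:linear}, the Euclidean norm alone proves that the system is $\rho$-UES, for every $M$. This rate is exact: under the periodic signal that holds mode $1$ for four time units and mode $2$ for one, the first coordinate is multiplied by $e^{-5\rho}$ in each period.
\end{example}

\section{Conclusion}\label{sec:conclusion}
For signals with a positive lower bound and a finite upper bound on the switching intervals, we have identified the Lyapunov graphs that characterize uniform asymptotic stability, and their least size at every depth. Logarithmically many smooth functions always suffice. For $M\geq3$, one function suffices exactly when $\tau_2\geq4\tau_1$. As in~\cite{DelRos24}, the conditions involve the flows of the subsystems, and our lower bounds concern the criteria of Definition~\ref{def:graph}. We have not addressed the corresponding minimal numbers for mode-dependent bounds or for restricted transitions between modes.

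\appendix
\section{Technical Lemmas}
The first two lemmas construct Lyapunov functions on a given graph. The last two construct the systems used to show that~\ref{G1} and~\ref{G2} cannot be dropped.

\begin{lemma}\label{lem:reduction}
Let $\cG$ satisfy~\ref{G2}. Identify two nodes if each is reachable from the other by a path with empty label, and then delete the loops with empty label. The resulting \emph{reduced} graph has the same labels of paths and of cycles as $\cG$. If it has $k$ nodes, every path in it with $m$ edges and label $v$ satisfies
\begin{equation}\label{eq:count}
m\leq k\,(1+|v|/\tau_1).
\end{equation}
Functions satisfying~\eqref{eq:graph} for the reduced graph also satisfy it for $\cG$, when identified nodes are given the same function.
\end{lemma}
\begin{proof}
Paths and cycles of the reduced graph lift to $\cG$ by inserting paths with empty label, so the labels are unchanged. The deleted edges impose only the inequalities $V_a\leq V_a$.

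Consider a cycle of the reduced graph with at least one edge and with label $w$. If $w$ were empty, all the nodes of its lift would be identified, and its edges would have been deleted. So $w$ is nonempty. Its repetitions are admissible, so its periodic extension is nonconstant and has switching intervals of length at least $\tau_1$. Hence $|w|\geq\tau_1$. Any $k$ consecutive edges contain such a cycle, so $|v|\geq\tau_1\lfloor m/k\rfloor$, which gives~\eqref{eq:count}.
\end{proof}

The supremum construction below follows~\cite{Wirth05,DelRos24}, with an additional weight on the number of edges that leaves room for smoothing. Rescaling to obtain smoothness at the origin is an idea of~\cite{LinSonWan96}.

\begin{lemma}\label{lem:converse}
A Lyapunov graph $\cG$ is feasible for a system if and only if $\cL(\cG)$ is stable. If moreover $\cG$ satisfies~\ref{G2}, the functions in~\eqref{eq:graph} can be chosen smooth.
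\end{lemma}
\begin{proof}
($\Rightarrow$) Each $v\in\cL(\cG)$ can be written as $v_1v_2v_3$, with $v_1,v_3\in\cW(d,T)$ and $v_2$ the label of a possibly empty path. Chaining~\eqref{eq:edge} along this path and using~\ref{W3}, we obtain the $\cKL$ bound
\[
|\Phi_v(x)|\leq\kappa\Big(\alpha_1^{-1}\big(e^{2T-|v|}\alpha_2(\kappa(|x|))\big)\Big).
\]

($\Leftarrow$) By~\cite[Proposition~7]{Son98}, every $\beta\in\cKL$ satisfies $\beta(r,t)\leq\theta_1(e^{-t}\theta_2(r))$ for some $\theta_1,\theta_2\in\cK_\infty$. With $\kappa_1(r):=(\theta_1^{-1}(r))^3$ and $\kappa_2(r):=(\theta_2(r))^3$, we get
\[
\kappa_1(|\Phi_v(x)|)\leq e^{-3|v|}\kappa_2(|x|),\qquad\forall\,v\in\cL(\cG).
\]
If~\ref{G2} holds, pass to the reduced graph, with $k$ nodes, and set $\eta:=\tau_1/k$. Otherwise set $\eta:=0$. In both cases, a path with $m$ edges and label $v$ satisfies $\eta m\leq\tau_1+|v|$. Define
\[
U_a(x):=\sup\;e^{|v|+\eta m}\,\kappa_1(|\Phi_v(x)|),
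\]
where the supremum runs over all paths starting at $a$. Each term is at most $e^{\tau_1-|v|}\kappa_2(|x|)$, and the empty path contributes $\kappa_1(|x|)$. Thus $\kappa_1(|x|)\leq U_a(x)\leq e^{\tau_1}\kappa_2(|x|)$. Prefixing an edge to a path gives
\begin{equation}\label{eq:margin}
U_b(\Phi_w(x))\leq e^{-|w|-\eta}\,U_a(x),\qquad\forall\,(a,w,b)\in E.
\end{equation}

Fix $T'>0$. For $x$ in a bounded set, the solutions along words of $\cL(\cG)$ stay in a fixed ball. By~\ref{W4}, the terms with $|v|\leq T'$ are equicontinuous on bounded sets, so their supremum is continuous. It differs from $U_a$ by at most $e^{\tau_1-T'}\kappa_2(|x|)$. Letting $T'\to\infty$ shows that $U_a$ is continuous, and $\cG$ is feasible.

Suppose now that~\ref{G2} holds, so that $\eta>0$. By a partition of unity, choose smooth functions $h_a$ on $\R^n\setminus\{0\}$ with $|h_a-\log U_a|\leq\eta/2$. Set $W_a:=e^{h_a}$ and $W_a(0):=0$. Then $e^{-\eta/2}U_a\leq W_a\leq e^{\eta/2}U_a$, so the $W_a$ are continuous and, by~\eqref{eq:margin}, they satisfy~\eqref{eq:graph}.

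Let $\psi:\R\to\R$ be smooth and convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$. For $j\geq1$, the function $\psi(W_a-1/j)$ vanishes near the origin, so it is smooth on $\R^n$. Choose $\eps_j\in(0,2^{-j}]$ such that, for every $a$, all derivatives of $\eps_j\psi(W_a-1/j)$ of order at most $j$ are bounded by $2^{-j}$ on $\{|x|\leq j\}$. Set
\[
\varphi(s):=\sum_{j\geq1}\eps_j\psi(s-1/j),\qquad V_a:=\varphi\circ W_a.
\]
The series for $V_a$ converges locally uniformly with all its derivatives, so $V_a$ is smooth. The function $\varphi$ is convex and of class $\cK_\infty$, hence $\varphi(\lambda s)\leq\lambda\varphi(s)$ for $\lambda\in[0,1]$. Therefore the $V_a$ satisfy~\eqref{eq:graph}.
\end{proof}

In discrete time, a prescribed word is detected by a cycle of $0$--$1$ matrices whose products vanish after a mismatch~\cite{JunAhm17}. Flows cannot vanish in this way. We use instead a rotating phase, together with a weak damping that measures the duration of the mismatch.

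\begin{lemma}\label{lem:separation}
Let $Y$ be a nonempty set of words closed under taking factors, and let $u\notin\overline Y$. Set $p:=2|u|$, $\delta:=\dist(u,Y)>0$, $\T:=\R/p\mathbb Z$ and $Y_p:=\{v\in Y\;\vert\;|v|=p\}$.
\begin{enumerate}[label=(\alph*)]
\item There is a linear system for which $Y$ is $\rho$-stable for some $\rho>0$, and $\Phi_u$ has spectral radius greater than one.
\item There are smooth functions $\omega_i,c_i:\T\to\R$, $i\in\cI$, and a nonempty compact set $J\subseteq\T$ with the following property. For a word $v$, let $\dot\theta=\omega_{v(t)}(\theta)$, $\theta(0)=\theta_0$, and set
\[
\Theta_v(\theta_0):=\theta(|v|),\qquad R_v(\theta_0):=\int_0^{|v|}c_{v(t)}(\theta(t))\,dt.
\]
Then $R_v\leq-\delta/4$ on $\T$ for all $v\in Y_p$, and every word $w$ in some neighborhood of $u$ satisfies
\begin{equation}\label{eq:lock}
\Theta_{ww}(J)\subseteq\operatorname{int}J,\qquad R_{ww}>0\ \text{ on }J.
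\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The word $u$ is nonempty, since $Y$ contains the empty word. Let $\gamma$ be its periodic extension to $\R$. Let $g_i(\theta):=1$ if $\gamma(\theta)\neq i$, and $g_i(\theta):=0$ otherwise. For a word $v$ of length $p$, define
\[
G_v(\theta):=\int_0^pg_{v(t)}(\theta+t)\,dt.
\]
This is the distance between $v$ and the factor of $\gamma$ on $[\theta,\theta+p)$. That factor contains a copy of $u$, so
\begin{equation}\label{eq:G}
\delta\leq G_v\leq p,\qquad\forall\,v\in Y_p.
\end{equation}
On the other hand, $G:=G_{uu}$ is continuous and $G(0)=0$.

(a) Since $G<\delta/2$ near $0$ and trigonometric polynomials are dense in $L^2(\T)$, there is a real trigonometric polynomial $y_0$ of unit norm with $\int_\T Gy_0^2<\delta/2$. Let $H$ be the space of real trigonometric polynomials on $\T$ of degree at most that of $y_0$. We identify $H$ isometrically with $\R^n$, and denote by $\Pi$ the orthogonal projection of $L^2(\T)$ onto $H$. The operator $D:=-d/d\theta$ generates the translations $e^{tD}y=y(\cdot-t)$ on $H$, and $e^{pD}=I$. For $\eps>0$, define
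\[
A_iy:=Dy+\eps\Big(\frac{\delta}{2p}\,y-\Pi(g_iy)\Big).
\]
Translations commute with $\Pi$. Hence, if $\dot y=A_{v(t)}y$, then $z:=e^{-tD}y$ satisfies
\[
\dot z=\eps\Big(\frac{\delta}{2p}\,z-\Pi\big(g_{v(t)}(\cdot+t)\,z\big)\Big).
\]
The operator in parentheses has norm at most $1+\delta/(2p)$. Uniformly over the words $v$ of length $p$, we therefore have
\[
\Phi_v=I+\eps\Big(\frac\delta2I-K_v\Big)+O(\eps^2),\qquad K_vy:=\Pi(G_vy).
\]
The operators $K_v$ are symmetric. For $v\in Y_p$,~\eqref{eq:G} gives $\delta I\preceq K_v\preceq pI$, so $\|\Phi_v\|\leq1-\eps\delta/4$ for all small $\eps$. Splitting any word of $Y$ into words of $Y_p$ and a remainder shorter than $p$ shows that $Y$ is $\rho$-stable for some $\rho>0$.

By the choice of $y_0$, the operator $\frac\delta2I-K_{uu}$ has a positive eigenvalue. It is the limit of $(\Phi_{uu}-I)/\eps$ as $\eps\to0$. For small $\eps$, the matrix $\Phi_{uu}=\Phi_u^2$ thus has an eigenvalue with real part greater than one.

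(b) If $\gamma$ is constant, then $G\equiv0$, and we take $J:=\T$ and $\xi:=0$. Otherwise, $G$ vanishes only at the periods of $\gamma$, which form a discrete set. We then choose $\xi\in(0,p/2)$ so small that $G<\delta/4$ on $J:=[-\xi,\xi]$ and $G(\pm2\xi)>0$.

Fix $\zeta\in(0,\delta/8)$, with $2\zeta<G(\pm2\xi)$ in the nonconstant case. Choose smooth functions $h_i$ on $\T$ with $\sum_i\int_\T|h_i-g_i|\leq\zeta$. Let $\widetilde G_v$ be defined as $G_v$, with $h_i$ in place of $g_i$, so that $|\widetilde G_v-G_v|\leq\zeta$. Set
\[
\omega_i(\theta):=1+\eps\big(h_i(\theta-\xi)-h_i(\theta+\xi)\big),\qquad c_i(\theta):=\frac{\delta}{2p}-h_i(\theta).
\]
Lift $\theta$ to $\R$. Uniformly in $\theta_0$ and in the words $v$ of length $p$, we have $\theta(t)=\theta_0+t+O(\eps)$, and hence
\[
\begin{aligned}
R_v(\theta_0)&=\delta/2-\widetilde G_v(\theta_0)+O(\eps),\\
\Theta_v(\theta_0)-p&=\theta_0+\eps\big(\widetilde G_v(\theta_0-\xi)-\widetilde G_v(\theta_0+\xi)\big)+O(\eps^2).
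\end{aligned}
\]
For small $\eps>0$, the first line gives $R_v\leq-\delta/4$ for $v\in Y_p$, and $R_{uu}>0$ on $J$. In the nonconstant case and for $v=uu$, the coefficient of $\eps$ in the second line is at most $2\zeta-G(2\xi)<0$ at $\theta_0=\xi$, and at least $G(-2\xi)-2\zeta>0$ at $\theta_0=-\xi$. The lifted map $\Theta_{uu}$ is increasing, so $\Theta_{uu}(J)\subseteq\operatorname{int}J$ in $\T$ for small $\eps$. This inclusion is trivial when $J=\T$.

Fix such an $\eps$. Then~\eqref{eq:lock} holds for $w=u$. By Gronwall's inequality, $\Theta_{ww}$ and $R_{ww}$ depend continuously on $w$, uniformly on $\T$. Since $J$ is compact,~\eqref{eq:lock} holds for all $w$ near $u$.
\end{proof}

\begin{lemma}\label{lem:universal}
There is a family $\cF^\star$ of $M$ smooth, complete vector fields on $\R^2$, vanishing at the origin, such that the system is GUAS and, for every non-admissible word $w$, there is $x\in\R^2$ with $\Phi_w^m(x)\not\to0$ as $m\to\infty$.
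\end{lemma}
\begin{proof}
\emph{A system on a cylinder.} Fix a non-admissible word $u$. By~\ref{W1}, Lemma~\ref{lem:separation}(b) applies with $Y=\Wad$. Let $\mathcal U_u$ be an open neighborhood of $u$ on which~\eqref{eq:lock} holds and $0<|w|\leq p$. Choose $K>\max_{i,\theta}|c_i(\theta)|$ and set $L:=4K(p+1)$. Take smooth functions $\chi,\widetilde\chi:\R\to[0,1]$ such that
\[
\chi=1\text{ on }[-L,L],\quad\chi=0\text{ for }|r|\geq L+1,\qquad
\widetilde\chi=1\text{ on }[-L-1,L+1],\quad\widetilde\chi=0\text{ for }|r|\geq L+2.
\]
On the cylinder $[-L-3,L+3]\times\T$, define mode $i$ by
\[
\dot r=\chi(r)c_i(\theta)-(1-\chi(r))K,\qquad\dot\theta=\widetilde\chi(r)\,\omega_i(\theta).
\]
We always have $|\dot r|\leq K$ and $\dot r\leq c_i(\theta)$. For $|r|\geq L+1$ we have $\dot r=-K$. The band $|r|\leq L+1$ can thus be entered only from above and left only from below, and inside it $\dot\theta=\omega_i(\theta)$.

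Under a signal of $\Sdw$, every time interval of length $p$ spent in the band lowers $r$ by at least $\delta/4$. Hence every solution reaches the lower boundary of the cylinder within a time bounded independently of the signal, the initial time and the initial point.

Now let $w\in\mathcal U_u$. We claim that the flow along $ww$ maps $Q:=[0,L+1]\times J$ into itself. Along $ww$, the coordinate $r$ moves by at most $2Kp\leq L/2$. A solution from $Q$ therefore stays in the band, and $\theta$ returns to $J$ by~\eqref{eq:lock}. If $r\geq L/2$ initially, then $r\geq0$ at the end. If $r\in[0,L/2]$ initially, the solution stays where $\chi=1$, and $r$ increases by $R_{ww}(\theta_0)>0$. This proves the claim. Under the periodic repetition of $w$, solutions from $Q$ thus never leave the cylinder.

\emph{Gluing the cylinders.} The space of words is a separable metric space. Hence there are non-admissible words $u_1,u_2,\dots$ whose neighborhoods $\mathcal U_{u_j}$ cover all the non-admissible words. Map the cylinder of $u_j$ onto the annulus $j\leq|x|\leq j+1$, with polar angle $2\pi\theta/p$ and radius $\phi_j(r)$. Here $\phi_j:[-L-3,L+3]\to[j,j+1]$ is an increasing diffeomorphism with slope $1/K$ near both endpoints, and $p,K,L$ are the constants of $u_j$. Near each circle of positive integer radius, every mode becomes $-x/|x|$. In the unit disc, let every mode be $-b(|x|)x$, where $b\geq1$ is smooth, $b(s)=1$ near $0$ and $b(s)=1/s$ near $1$. This defines smooth vector fields on $\R^2$. They are complete, since crossing an annulus takes a time of at least $2L/K\geq8$.

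Each non-admissible word belongs to some $\mathcal U_{u_j}$, so its periodic repetition has a solution that stays in the $j$-th annulus.

It remains to prove GUAS. The discs of integer radius are forward invariant, and in the unit disc $|x|$ decays at rate at least one. Hence $|\Phi_\sigma(t,x)|\leq2|x|$ for all $t\geq0$. Under signals of $\Sdw$, each annulus is crossed inwards in a uniformly bounded time. There is thus a continuous nondecreasing function $T^\star:\R_+\to\R_+$ such that solutions from $x$ are in the unit disc from time $T^\star(|x|)$ onwards. It follows that
\[
|\Phi_\sigma(t,x)|\leq2|x|\,e^{T^\star(|x|)-t},\qquad\forall\,\sigma\in\Sdw,
\]
and the right-hand side is of class $\cKL$.
\end{proof}

\end{document}
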